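# Minimax Optimal Regret Bounds for KL-Constrained Robust MDPs with an Adversary of Unknown Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Boudart, Gaillard and Rudi (2026) treat KL-constrained robust Markov Decision Processes (MDPs) as multinomial logistic (MNL) MDPs with $d$ parameters per stage. They obtain a regret of $\tilde O(dH^2\sqrt T)$ over $T$ episodes of length $H$. In their model, however, the whole environment is determined by a single unknown number, the adversary's multiplier $\eta$. We determine what this number costs to learn. The minimax regret is $\tilde\Theta(H\sqrt{dT}/\eta)$ for all $d$ up to an exponential in $H$, and the lower bound needs only $d$ states, two actions and fair coins. With no restriction on $d$, the minimax regret for large $T$ is $e^{\Theta(H)}\sqrt T$, up to logarithmic factors. If the unknown number is the radius of the KL ball instead of its multiplier, the minimax regret falls to $\tilde\Theta(H\sqrt T)$, whatever the size of the MDP. The two parametrisations are dual at every state-action pair, yet exponentially far apart as learning problems.

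## 1 Introduction

In episodic Reinforcement Learning (RL), a learner plays $T$ episodes of $H$ stages in an MDP whose transitions it does not know. Hwang and Oh (2023) modelled these transitions by a softmax of $d$ known features, and Li et al. (2024) obtained a regret of $\tilde O(dH^2\sqrt T)$ for this model. Boudart et al. (2026) refined the bound to $\tilde O(BdH^2\bar\sigma_T\sqrt T)$. Here $B$ bounds the parameters and $\bar\sigma_T^2$ is a normalised variance of the optimal value function.

Their main example comes from robust control (Iyengar, 2005; Nilim and El Ghaoui, 2005). An adversary confined to a Kullback–Leibler (KL) ball around a nominal kernel $p_0$ plays
$$p^*_h(s'|s,a)\propto p_{0,h}(s'|s,a)\exp\big(-\eta V^*_{h+1}(s')\big).\tag{1}$$
They take the multiplier $\eta$ to be the same at all state-action pairs, as is also done in practice (K. Wang et al., 2023). If $V^*$ is linear in known features, (1) is an MNL model with $\bar\sigma_T=\tilde O(1/(\eta H))$ and $B\approx\eta H$. Their Proposition 5 then gives a regret of $\tilde O(dH^2\sqrt T)$.

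This reduction regards the coefficients of $V^*$ as free parameters. But the rewards are known, and so is $p_0$, which is part of the feature map. Given $\eta$, Equation (1) and the Bellman equation therefore determine $V^*$ and $p^*$ by backward induction. A learner who knew $\eta$ would have no regret at all. We are led to ask:

> *How much regret does this one unknown number cost? In particular, does the dimension disappear?*

**Main contributions**

- **A sharper upper bound.** Optimistic maximum likelihood over $\eta$ has regret $\tilde O(H\sqrt{dT}/\eta)$, up to a lower-order term (Theorem 3(a)). This gains a factor $\eta H\sqrt d$ over Boudart et al. (2026), and still a factor $\sqrt d$ if $B$ is deleted from their bound. The same algorithm has regret $\tilde O(e^{O(H)}\sqrt T)$ however many states and actions there are (Theorem 3(b)).

- **A matching lower bound.** Our main result is that the dimension does not disappear. For $d\le e^{cH}$, there is a nominal MDP with $d$ states and two actions on which every algorithm has regret $\tilde\Omega(H\sqrt{dT}/\eta)$ (Theorem 4). Learning one scalar can thus take a number of episodes exponential in the horizon.

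- **A separation between the multiplier and the radius.** Suppose that the common unknown number is the radius of the ball, and that the initial state is fixed, as it is in Theorem 4. A bisection on the target return then has regret $\tilde O(H\sqrt T)$. The bound has a variance-aware form and is optimal (Theorem 5).

| Unknown number | Bound | Reference | Regret |
|---|---|---|---|
| Multiplier | Upper | Boudart et al. (2026) | $dH^2\sqrt T$ |
| Multiplier | Upper | **Theorem 3** | $\min\{H\sqrt{dT}/\eta,\ e^{O(H)}\sqrt T\}$ |
| Multiplier | Lower | **Theorem 4** | $H\sqrt{\min\{d,e^{cH}\}\,T}/\eta$ |
| Radius | Both | **Theorem 5** | $H\sqrt T$ |

*Table 1: Leading terms for $\eta\ge3$ and $T\ge d$, without logarithmic factors.*

Exponential lower bounds are known in online robust RL when the learner samples an unknown nominal kernel but is evaluated under the worst-case one (He et al., 2025). Here the nominal kernel is known, and the learner samples the kernel under which it is evaluated.

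The difficulty comes instead from the Boltzmann average in (1), which is known not to be a non-expansion (Asadi and Littman, 2017). A suitably placed fair coin transmits a change of value with gain at least $1.08$, but lets the learner through with probability at most $0.96$. Chains of such coins allow the Bellman recursion to read the digits of $\eta$ where the learner cannot watch. Storing many bits in one real parameter is an idea from the theory of neural networks (Siegelmann and Sontag, 1994; Bartlett et al., 1998).

## 2 Problem Formulation

**Framework.** The learner knows finite sets $\mathcal S$ and $\mathcal A$, rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$ and nominal kernels $p_{0,h}$. In episode $t$ it observes an arbitrary initial state $s_{t,1}$ and chooses a policy $\pi_t$. It then observes the trajectory $(s_{t,h},a_{t,h})_h$ generated by the true kernel $p^*$. With $V^\pi$ and $V^*$ the value functions under $p^*$, the regret is
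$$\mathrm{Reg}_T:=\sum_{t=1}^T \big(V_1^*(s_{t,1})-V_1^{\pi_t}(s_{t,1})\big).$$

**Definition 1 (Common multiplier).** For $\eta>0$, set $V^\eta_{H+1}=0$ and
$$p_h^\eta(s'|s,a)\propto p_{0,h}(s'|s,a)e^{-\eta V^\eta_{h+1}(s')},\qquad V_h^\eta(s)=\max_a\big\{r_h(s,a)+p^\eta_hV^\eta_{h+1}(s,a)\big\}.$$
Let $\pi^\eta$ be a greedy policy. The true kernel is $p^*=p^{\eta^*}$ for an unknown $\eta^*$, so that $V^*=V^{\eta^*}$.

**Definition 2 (Common radius).** For $\varepsilon\ge0$, set $W^\varepsilon_{H+1}=0$ and
$$W_h^\varepsilon(s)=\max_a\Big\{r_h(s,a)+\min_{p:\ \mathrm{KL}(p\|p_{0,h}(\cdot|s,a))\le\varepsilon}pW^\varepsilon_{h+1}\Big\}.$$
The true kernel attains all these minima for an unknown $\varepsilon^*$, so that $V^*=W^{\varepsilon^*}$.

Definition 1 is model (1), and its radii vary with $(h,s,a)$. In Definition 2 the multipliers vary instead. We use Definition 1 everywhere except in Theorem 5.

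**Assumptions and problem-dependent constants.**

- The multiplier $\eta^*$ lies in a known set $\mathcal E\subset[\eta_0,2\eta_0]$, with $\eta_0\ge1$.
- For each $h$, the functions $(V_h^\eta)_{\eta\in\mathcal E}$ span a space of dimension at most $d$. One can always take $d=|\mathcal S|$.
- The non-zero entries of $p_0$ are at least $q$. Those of $p^\eta$, for $\eta\in\mathcal E$, are at least $1/\kappa$.

Given the features and the norm bound of Boudart et al. (2026), one may delete from $\mathcal E$ every multiplier inconsistent with them. Our $d$ and $\kappa$ are then no larger than theirs. Their condition $|\log p_0|\le1$ corresponds to $q=1/e$.

**Additional notations.** We write $pf=\sum_{s'}p(s')f(s')$ and $D(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. We set
$$D_{t,h}(\eta):=D\big(p_h^\eta(\cdot|s_{t,h},a_{t,h}),\,p_h^*(\cdot|s_{t,h},a_{t,h})\big),\qquad \ell:=2+\log(1/q),\qquad\Gamma:=(1+\ell)^H .$$
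The expectation $\mathbb E_t$ is conditional on the earlier episodes and on $s_{t,1}$. The symbol $\lesssim$ hides universal constants. The symbol $\tilde O$ also hides powers of logarithms of $d,H,T,\eta_0,\kappa,1/q$ and $1/\delta$.

## 3 Algorithm and Regret Analysis

### 3.1 Sensitivity to the Multiplier

We first bound the speed at which the environment moves with $\eta$. The proof is in Appendix A.1.

**Lemma 1.** *For all $\eta,\eta'\in[\eta_0,2\eta_0]$, all $(h,s,a)$ and all $s'$ in the support of $p_{0,h}(\cdot|s,a)$,*
$$\|V_h^\eta-V_h^{\eta'}\|_\infty\le\frac{\Gamma|\eta-\eta'|}{\eta_0^2},\qquad\left|\log\frac{p_h^\eta(s'|s,a)}{p_h^{\eta'}(s'|s,a)}\right|\le6\Gamma|\eta-\eta'|.$$
*Moreover, if $p=p_h^\eta(\cdot|s,a)$ and $p'$ is any distribution on the same support, then*
$$(p-p')V^\eta_{h+1}\le 2\ell D(p,p')/\eta_0.\tag{2}$$

Only the first $\tilde O(H)$ digits of $\eta^*$ therefore matter, whereas a general MNL model has $dH$ parameters. This accounts for the gain of $\sqrt d$.

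### 3.2 Learning Algorithm

We use optimistic maximum likelihood (Liu et al., 2023; Z. Wang et al., 2024). Let $\omega:=1/(6\Gamma HT)$, and let $\mathcal G$ be a maximal $\omega$-separated subset of $\mathcal E$. Then $|\mathcal G|\le1+\eta_0/\omega$. For $\delta\in(0,1)$, set
$$\beta:=1+2\log(|\mathcal G|/\delta)=\tilde O(H).$$

> **Algorithm 1.** In each episode $t$:
> 1. Compute $L_t(\eta)=\sum_{i<t}\sum_h\log p_h^\eta(s_{i,h+1}|s_{i,h},a_{i,h})$ for $\eta\in\mathcal G$.
> 2. Set $\mathcal C_t=\{\eta\in\mathcal G: L_t(\eta)\ge\max_{\mathcal G}L_t-\beta\}$.
> 3. Choose $\eta_t\in\arg\max_{\eta\in\mathcal C_t}V_1^\eta(s_{t,1})$ and play $\pi_t=\pi^{\eta_t}$.

The algorithm uses neither $d$ nor $\kappa$. The next lemma is proved in Appendix A.2.

**Lemma 2.** *With probability at least $1-\delta$, for all $t\le T$,*
$$V_1^{\eta_t}(s_{t,1})\ge V_1^*(s_{t,1})-\frac1{\eta_0T}\qquad\text{and}\qquad\sum_{i<t}\sum_hD_{i,h}(\eta_t)^2\le2\beta .$$

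### 3.3 Regret Analysis

**Theorem 3 (Regret bound).** *With probability at least $1-3\delta$, Algorithm 1 satisfies both of the following bounds.*

*(a) If $T\ge d$, then*
$$\mathrm{Reg}_T\le\tilde O\left(\frac{H\sqrt{dT}+\min\{\kappa dH^2,\ H\sqrt{\kappa dT}\}}{\eta_0}\right).$$

*(b) With $\iota:=\log(\eta_0\Gamma T/\delta)$, and whatever the values of $d$ and $\kappa$,*
$$\mathrm{Reg}_T\lesssim(1+\ell)^H\sqrt{\ell H^3\iota^3\,T}.$$

The proof is in Appendices A.3 and A.4. Given Lemma 1, part (a) follows the approach of Z. Wang et al. (2024), with an extra step that keeps $\kappa$ out of the leading term. For part (b), treating $\eta$ as the parameter of a Lipschitz bandit would only give the rate $T^{2/3}$. We reach $\sqrt T$ by using that the logits in (1) are the values themselves.

We now state the main result, which is proved in Appendix B.

**Theorem 4 (Lower bound).** *There are universal constants $c,C>0$ with the following property. Let $\eta_0\ge3$, $d\ge19$, $H\ge C\log d$ and $T\ge d$. There are a nominal MDP and a finite set $\mathcal E\subset[\eta_0,2\eta_0]$ such that every algorithm has, for some $\eta^*\in\mathcal E$,*
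$$\mathbb E[\mathrm{Reg}_T]\ge\frac{c\,H\sqrt{dT}}{\eta_0\log(dH)}.$$
*The MDP has at most $d$ states, two actions and a fixed initial state. Each nominal transition is deterministic or uniform on two states, and $\kappa\le22$. The set $\mathcal E$ has diameter at most $\eta_0e^{-cH}\sqrt{d/T}$.*

The two theorems have the following consequences for $q=1/2$ and $\kappa\le22$.

- Throughout the range of Theorem 4, the minimax regret is $\tilde\Theta(H\sqrt{dT}/\eta_0)$.
- Fix $\eta_0$ and a large $H$, and leave $d$ unrestricted. Taking $d=T$ shows that the minimax regret is linear for $19\le T\le e^{H/C}$. For larger $T$ it lies between $e^{\Omega(H)}\sqrt T$ and $e^{O(H)}\sqrt T\log^{3/2}T$.

**An unknown radius.** We turn to Definition 2, with a fixed initial state $s_1$. For a target $y\in[0,H]$, let $\varepsilon(y)$ be the largest $\varepsilon\le\log(1/q)$ such that $W_1^\varepsilon(s_1)\ge y$, or $0$ if there is none. Let $\pi[y]$ be a greedy policy for $W^{\varepsilon(y)}$. This is the robust-satisficing rule of Ben-Haim (2006). It meets every attainable target:
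$$y\le V_1^*(s_1)\quad\Longrightarrow\quad V_1^{\pi[y]}(s_1)\ge y.\tag{3}$$
A missed target is thus an upper bound on the optimal value, and any mean return is a lower bound. We can therefore shrink an interval, in the manner of Agarwal et al. (2011).

Set $\lambda:=\log(6T^2/\delta)$. After $n$ episodes of a phase, let $\hat\mu_n$ and $\hat s_n^2$ be the sample mean and the unbiased sample variance of their returns. Set $c_1:=\infty$ and $c_n:=\hat s_n\sqrt{2\lambda/n}+7H\lambda/(3(n-1))$ for $n\ge2$.

> **Algorithm 2.** Start from $[a,b]=[0,H]$. While $b-a>H/T$, set $y=(a+b)/2$ and begin a new phase. Play $\pi[y]$ until one of the following occurs:
> 1. $\hat\mu_n+c_n<y$. Then set $b\leftarrow y$.
> 2. Otherwise, $\hat\mu_n-c_n\ge y-(b-a)/4$. Then set $a\leftarrow y-(b-a)/4$.
>
> Play $\pi[a]$ in any remaining episodes.

The bound uses the constant $\bar\sigma_T$ of Boudart et al. (2026), evaluated at the actions played and in conditional expectation:
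$$\sigma_T^2:=\frac1{TH^3}\sum_{t}\mathbb E_t\sum_h\mathrm{Var}_{p^*}\big[V^*_{h+1}(s')\mid s_{t,h},a_{t,h}\big].$$

**Theorem 5.** *Under Definition 2 with a fixed initial state, Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\lesssim\lambda\min\{H,\ H^{3/2}\sigma_T\}\sqrt T+H\lambda^2 .$$
*Conversely, for every $R\in(0,H-1]$ and every algorithm, there is an instance with $H^{3/2}\sigma_T\le R$ and $\mathbb E[\mathrm{Reg}_T]\gtrsim R\sqrt T$.*

The proof is in Appendix C. It rests on the monotonicity of the robust Bellman operator, a property that the operator of Definition 1 lacks.

## 4 Conclusion

A KL-constrained robust MDP with a known nominal model has one unknown number, and its cost depends on which number is shared between the state-action pairs. A common radius costs no more than a two-armed bandit, up to logarithmic factors. A common multiplier can encode $\tilde\Omega(H)$ independent bandits with $\Omega(d)$ arms each.

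Several questions remain. We have not identified the base of the exponential, nor treated multipliers much smaller than one. Algorithm 1 enumerates a grid whose size is exponential in $H$, and we do not know whether its regret can be attained in polynomial time. Finally, Theorem 5 does not cover adversarial initial states.

# APPENDIX

- Appendix A: Analysis of Algorithm 1
- Appendix B: Proof of Theorem 4
- Appendix C: Proof of Theorem 5
- Appendix D: Auxiliary Results

Symbols introduced within an appendix are local to it.

## A Analysis of Algorithm 1

### A.1 Proof of Lemma 1

Fix $(h,s,a)$ and any function $V$ on the support of $p_0=p_{0,h}(\cdot|s,a)$. Let $X=\eta(V-\min V)$ and $p\propto p_0e^{-X}$. The normalising constant is at least $q$, so $p(X\ge x)\le e^{-x}/q$. Hence $X$ is stochastically dominated by $\log(1/q)$ plus a standard exponential variable, and $pX^2\le\ell^2$.

Since $p-p'\le2\sqrt p(\sqrt p-\sqrt{p'})$ and $X\ge0$, Cauchy–Schwarz gives $(p-p')X\le2\ell D(p,p')$. This proves (2).

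The map $(\eta,V)\mapsto pV$ has derivative $-\mathrm{Var}_pV\in[-\ell^2/\eta^2,0]$ in $\eta$. Its gradient in $V$ has entries $p(s')\big(1-\eta(V(s')-pV)\big)$, so the gradient has $1$-norm at most $1+\ell$. With $\rho=|\eta-\eta'|$ and $e_h=\|V_h^\eta-V_h^{\eta'}\|_\infty$, we get
$$e_H=0,\qquad e_h\le(1+\ell)e_{h+1}+\ell^2\rho/\eta_0^2 .$$
Thus $e_h\le\Gamma\rho/\eta_0^2$. It follows that $\|\eta V_h^\eta-\eta'V_h^{\eta'}\|_\infty\le H\rho+2\Gamma\rho\le3\Gamma\rho$. The log-probabilities move by at most twice this amount. ∎

### A.2 Proof of Lemma 2

We have $p^*\sqrt{p/p^*}=1-D(p,p^*)^2/2\le e^{-D(p,p^*)^2/2}$. So, for each $\eta$, the exponential of half the left-hand side below is a supermartingale started at $1$. By Ville's inequality, with probability $1-\delta$, for all $t$ and all $\eta\in\mathcal G$,
$$L_t(\eta)-L_t(\eta^*)+\sum_{i<t}\sum_hD_{i,h}(\eta)^2\le\beta-1.\tag{4}$$
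Take $\eta^\circ\in\mathcal G$ within $\omega$ of $\eta^*$. Lemma 1 gives $|L_t(\eta^\circ)-L_t(\eta^*)|\le1$, so (4) implies $\eta^\circ\in\mathcal C_t$. The first claim follows from the choice of $\eta_t$ and Lemma 1. For the second, use (4) together with $L_t(\eta_t)\ge L_t(\eta^\circ)-\beta\ge L_t(\eta^*)-\beta-1$. ∎

### A.3 Proof of Theorem 3(a)

We work on the event of Lemma 2.

**Step 1: Regret decomposition.** Let $\Delta_t:=V_1^{\eta_t}(s_{t,1})-V_1^{\pi_t}(s_{t,1})$. Then $\mathrm{Reg}_T\le1/\eta_0+\sum_t\Delta_t$. Telescoping the Bellman equations and applying (2),
$$\Delta_t=\mathbb E_t\sum_h(p_h^{\eta_t}-p_h^*)V_{h+1}^{\eta_t}(s_{t,h},a_{t,h})\le\frac{2\ell}{\eta_0}\,\mathbb E_t\sum_hD_{t,h}(\eta_t).\tag{5}$$
Let $\Sigma:=\sum_{t,h}D_{t,h}(\eta_t)$. Since $D\le\sqrt2$, Lemma 8 gives, with probability $1-\delta$,
$$\mathrm{Reg}_T\lesssim\frac\ell{\eta_0}\big(\Sigma+H\log(e/\delta)\big).\tag{6}$$

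**Step 2: A first bound on $\Sigma$.** By John's theorem, the span of $(V^\eta_{h+1})_{\eta\in\mathcal E}$ carries a Euclidean norm with $\|f\|_\infty\le|f|\le\sqrt d\,\|f\|_\infty$. On this space, let $F_{t,h}\preceq I$ be the matrix of the quadratic form $f\mapsto\mathrm{Var}_{p^*}[f\mid s_{t,h},a_{t,h}]$. Set
$$\theta_{t,h}:=\eta_tV^{\eta_t}_{h+1}-\eta^*V^*_{h+1},\qquad\lambda_0:=\frac1{4d\eta_0^2H^3},\qquad\Lambda_{t,h}:=\lambda_0I+\sum_{i<t}F_{i,h},$$
and $w_{t,h}:=\|\Lambda_{t,h}^{-1/2}F_{t,h}\Lambda_{t,h}^{-1/2}\|_{\rm op}$. Lemma 7 gives
$$\sum_{t,h}\min\{1,w_{t,h}\}\le H\gamma,\qquad\gamma:=2d\log(1+T/\lambda_0).$$

The quantity $\|\theta_{t,h}\|^2_{F_{i,h}}$ is the variance of $\log(p_h^{\eta_t}/p_h^*)$ under $p^*$ at $(s_{i,h},a_{i,h})$. Also $\lambda_0\sum_h|\theta_{t,h}|^2\le1$. Lemma 2 and Lemma 6(ii) therefore give
$$\sum_h\|\theta_{t,h}\|^2_{\Lambda_{t,h}}\le b:=1+2\beta(2+\log\kappa)^2.$$
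By Lemma 6(iii), $D_{t,h}(\eta_t)^2\le8\kappa\, w_{t,h}\|\theta_{t,h}\|^2_{\Lambda_{t,h}}$. At most $H\gamma$ pairs $(t,h)$ have $w_{t,h}>1$. Applying Cauchy–Schwarz to the others yields
$$\Sigma\le\sqrt{8\kappa bH\gamma T}+\sqrt2H\gamma.\tag{7}$$

**Step 3: Removing $\kappa$ from the leading term.** This step plays the role of the warm-up of Faury et al. (2022), but only within the analysis. Call $(i,h)$ *settled* if $w_{i,h}\le1/(4\kappa b)$. At most $4\kappa bH\gamma$ pairs are unsettled.

If $(i,h)$ is settled and $t\ge i$, then $\|\theta_{t,h}\|_{F_{i,h}}^2\le w_{i,h}\|\theta_{t,h}\|^2_{\Lambda_{t,h}}\le1/(4\kappa)$. Lemma 6(iii) then gives
$$D_{i,h}(\eta_t)^2\le\|\theta_{t,h}\|_{F_{i,h}}^2\le9D_{i,h}(\eta_t)^2 .$$
Define $\Lambda'_{t,h}$ and $w'_{t,h}$ as in Step 2, with $F_{i,h}$ replaced by $0$ at unsettled pairs. Then $\sum_h\|\theta_{t,h}\|^2_{\Lambda'_{t,h}}\le1+18\beta$. At settled pairs, $D_{t,h}(\eta_t)^2\le w'_{t,h}\|\theta_{t,h}\|^2_{\Lambda'_{t,h}}$. The argument for (7) now yields
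$$\Sigma\le\sqrt{(1+18\beta)H\gamma T}+\sqrt2\,(4\kappa b+1)H\gamma.\tag{8}$$
Insert the smaller of (7) and (8) into (6). Since $\beta,b=\tilde O(H)$, $\gamma=\tilde O(d)$ and $d\le T$, this proves (a). ∎

### A.4 Proof of Theorem 3(b)

Let $\bar D_t(\eta):=\big(\mathbb E_t\sum_hD_{t,h}(\eta)^2\big)^{1/2}$, $\bar D_t:=\bar D_t(\eta_t)$ and $\rho_t:=|\eta_t-\eta^*|$.

Lemma 1 and the inequality $|\sqrt x-\sqrt y|\le\frac12\sqrt{\max\{x,y\}}\,|\log(x/y)|$ give $D(p^\eta,p^{\eta'})\le6\Gamma|\eta-\eta'|$ at every $(h,s,a)$. So $\bar D_t(\cdot)$ is $M$-Lipschitz with $M:=6\Gamma\sqrt H$, and $\bar D_t\le M\rho_t$.

Apply Lemma 8 to each $\eta\in\mathcal G$ at level $\delta/|\mathcal G|$. With Lemma 2 and (5), we obtain for all $t$
$$\sum_{i<t}\bar D_i(\eta_t)^2\le6H\beta,\qquad\Delta_t\le2\ell\sqrt H\,\bar D_t/\eta_0.\tag{9}$$
Episodes with $\Delta_t<1/(\eta_0T)$ contribute at most $2$ to the regret in total. We consider only the others, each of which has regret at most $2\Delta_t$.

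**Step 1: An optimistic error reveals the multiplier.** We claim that
$$\rho_t\Delta_t\le108\,\eta_0H\Gamma\bar D_t^2.\tag{10}$$
Let $e_h:=V_h^{\eta_t}-V_h^*$. At a given $(h,s,a)$, write $\tilde p$ and $p^*$ for the two kernels, $D$ for their distance and $z=\log(\tilde p/p^*)$. Up to an additive constant, $z=(\eta^*-\eta_t)V_{h+1}^{\eta_t}-\eta^*e_{h+1}$. Hence
$$(\eta^*-\eta_t)(\tilde p-p^*)V^{\eta_t}_{h+1}=(\tilde p-p^*)z+\eta^*(\tilde p-p^*)e_{h+1}.$$
We have $|z|\le4\eta_0H$ and $|e_{h+1}|\le H$. By Lemma 6(i) and (ii), the right-hand side is at most $18\eta_0HD^2+4\eta_0D\,(p^*e_{h+1}^2)^{1/2}$ in absolute value. Summing as in (5),
$$\rho_t\Delta_t\le18\eta_0H\bar D_t^2+4\eta_0\bar D_t\Big(\sum_h\mathbb E_t\,e_{h+1}(s_{t,h+1})^2\Big)^{1/2}.\tag{11}$$

Write $e_h=u_h-g_h$, with $u_h=V_h^{\eta_t}-V_h^{\pi_t}$ and $g_h=V_h^*-V_h^{\pi_t}\ge0$. From $e_h^2\le|e_h||u_h|+|e_h|g_h$ we get $e_h^2\le u_h^2+2|e_h|g_h$. We bound the three quantities in turn.

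- Telescoping from stage $h$ gives $|u_h(s_{t,h})|\le H\,\mathbb E_t\big[\sum_{k\ge h}D_{t,k}(\eta_t)\mid s_{t,h}\big]$, since total variation is at most $D$. So $\mathbb E_t\,u_h(s_{t,h})^2\le H^3\bar D_t^2$.
- Lemma 1 gives $|e_h|\le\Gamma\rho_t/\eta_0^2$.
- $\mathbb E_t\,g_h(s_{t,h})$ is the expected sum of the non-negative gaps $V_k^*-Q_k^*$ over stages $k\ge h$. It is at most $g_1(s_{t,1})\le2\Delta_t$.

Thus (11) gives $\rho_t\Delta_t\le22\eta_0H^2\bar D_t^2+8\bar D_t\sqrt{H\Gamma\rho_t\Delta_t}$. The last term is at most $\rho_t\Delta_t/2+32H\Gamma\bar D_t^2$. As $H\le\Gamma$ and $\eta_0\ge1$, (10) follows.

**Step 2: Counting episodes.** By (9), the episodes under consideration have $\bar D_t\in[1/(2\ell\sqrt HT),\sqrt{2H}]$ and $\rho_t\in[\bar D_t/M,\eta_0]$. They fall into $O(\iota^2)$ dyadic classes of the form $\bar D_t\in(x,2x]$, $\rho_t\in(y,2y]$.

Fix a non-empty class, so that $x<2My$ and $x^2<2H$. Cover $[\eta^*-2y,\eta^*+2y]$ by at most $10My/x$ intervals of length $x/(2M)$. If $i<t$ belong to the class and $\eta_i,\eta_t$ lie in the same interval, then $\bar D_i(\eta_t)\ge x/2$. By (9), each interval accounts for at most $1+24H\beta/x^2\le26H\beta/x^2$ episodes. The class therefore contains $O(H\beta My/x^3)$ episodes.

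Multiplying (10) by the second bound in (9) shows that each of them has $\Delta_t^2\lesssim\ell H^{3/2}\Gamma x^3/y$. So the sum of $\Delta_t^2$ over the class is $O(\ell H^3\Gamma^2\beta)$. Sum over the classes, use $\beta\lesssim\iota$, and apply Cauchy–Schwarz. ∎

## B Proof of Theorem 4

We construct an MDP with rewards in $[-3,3]$ and multipliers in $[3/4,1]$. Replacing $r$ by $(r+3)/(2\eta_0)\in[0,1]$ and $\eta$ by $2\eta_0\eta$ leaves the kernels unchanged and divides the regret by $2\eta_0$.

Let $K=2^k$ be the largest power of two with $2K+3\le d$. Then $K\ge8$ and $K\ge d/5$. Set
$$m=\lceil25\log(KH^2)\rceil,\qquad J=\Big\lfloor\frac{H-1}{21(2m+3+k)}\Big\rfloor,\qquad L=J(2m+3+k),\qquad n=H-1-L,$$
$$\Delta=\frac1{12}\sqrt{K/T},\qquad\tau=\frac\Delta{2K},\qquad\zeta=\frac1{KH}.$$
We have $n\ge20L$, $\Delta\le1/12$ and $0.96^m\le1/(KH^2)$. If $C$ is large enough, we also have $J\ge1$, $J\gtrsim H/\log(dH)$ and $1.08^m\ge313K$.

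We call stage $H-l$ *level $l$*. Values are computed upwards from level $0$, while the learner travels downwards. Levels $0,\dots,n$ amplify $1-\eta$. The remaining $L$ levels form $J$ blocks, each of which reads one digit of the amplified signal and turns it into a $K$-armed bandit.

**Step 1: Two gates.** A *coin* is an action whose nominal transition is uniform on two states. If these have values $x$ and $y$, the true log-odds of the first are $\eta(y-x)$. The expected next value is
$$b_\eta(x,y)=y+\eta^{-1}f\big(\eta(x-y)\big),\qquad f(u):=\frac u{1+e^u}.$$
With $p=1/(1+e^u)$, we have
$$f'(u)=p-up(1-p),\qquad f''(u)=p(1-p)\big(u\tanh(u/2)-2\big),\qquad f'(u)+f'(-u)=1.$$
At $u=\eta(x-y)$, we also have $\partial_\eta b_\eta=-(x-y)^2p(1-p)$. Since $p(1-p)\le e^{-|u|}$, for $\eta\in[3/4,1]$,
$$|\partial_xb_\eta|+|\partial_yb_\eta|\le1+2/e\le2,\qquad|\partial_\eta b_\eta|\le4/(e\eta)^2\le1.\tag{12}$$

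On $(0,\infty)$ the function $f'$ first decreases and then increases. Moreover $f'(2)<-0.09$, $f'(3)<-0.088$ and $f'\ge-1/e$. So $f'\in[-1,-0.08]$ on $[2,3]$. Define an amplifier and an inverter by
$$A(x):=b_1(x,\tfrac52)-b_1(0,\tfrac52),\qquad N(x):=b_1(x,-\tfrac52)-b_1(0,-\tfrac52).$$
Then $A(0)=N(0)=0$, and on $[0,1/2]$,
$$1.08\le A'\le2,\qquad-1\le N'\le-0.08.\tag{13}$$

Each level contains three states $o$, $o^+$ and $o^-$. They pay $0$, $5/2$ and $-5/2$ respectively, and move to the state $o$ of the level below. The only exception is the state $o$ at the top of a block, defined in Step 4. At level $0$, all moves lead to one terminal state.

Suppose that at some level $o$ and $o^\pm$ have values $0$ and $\pm5/2$, and that a state $s$ has value $x$. At $\eta=1$, a state one level higher can then have as its value the maximum of any two expressions among
$$c_0,\qquad c_0+x,\qquad c_0+A(x),\qquad c_0+N(x),$$
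where each constant $c_0$ is set through the reward. The four expressions correspond to a move to $o$, a move to $s$, a coin between $s$ and $o^+$, and a coin between $s$ and $o^-$. We call $s$ the *input* of the coin. We only use $|c_0|\le\Delta$, so all rewards lie in $[-3,3]$. A state that needs only one action has it duplicated.

**Step 2: Amplifying the multiplier.** Each level $l\le n$ has one further state, the *tape*, whose value we denote by $z_l(\eta)$. It pays $0$ at level $0$. At each later level it applies the gate $A$ to the tape below:
$$z_0=0,\qquad z_{l+1}=b_\eta(z_l,\tfrac52)-b_1(0,\tfrac52).$$
On these levels, $o$ and $o^\pm$ have values exactly $0$ and $\pm5/2$ for every $\eta$.

For $z\in[0,1/2]$ and $\eta\in[3/4,1]$, we have $-\partial_\eta b_\eta(z,5/2)\ge4e^{5/2}/(1+e^{5/2})^2\ge1/4$. Hence, whenever $z_l\in[0,1/2]$,
$$z_{l+1}\ge1.08\,z_l+(1-\eta)/4 .$$
The function $\varphi(\eta):=\max_{l\le n}z_l(\eta)$ is continuous, and $\varphi(1)=0$. If $\varphi(\eta)\le\Delta$, then by induction the sequence $(z_l)$ is non-decreasing and $\varphi(\eta)=z_n\ge1.08^{n-1}(1-\eta)/4$.

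Set $\xi:=4\Delta\cdot1.08^{1-n}\le1/4$. It follows that $\varphi(1-\xi)\ge\Delta$. The intermediate value theorem gives the following fact.

> $(\ast)$ For every $x\in[0,\Delta]$ there is $\eta\in[1-\xi,1]$ such that $0=z_0\le\dots\le z_n=x$.

**Step 3: A detector.** In Steps 3 and 4 we evaluate the blocks at multiplier $1$, and call the resulting values *ideal*. Let $I=[a,b]\subset[0,\Delta]$, and consider an input state of value $x\in[0,\Delta]$. A chain of $2m+3$ states, one per level, computes
$$y_1=\max\{x-b,\ N(x)-N(a)\},\qquad y_2=\max\{0,y_1\},\qquad y_3=\Delta+N(y_2),$$
$$y_{l+1}=\max\{0,\ \Delta+A(y_l)-A(\Delta)\}\qquad(3\le l\le2m+2).$$
By (13), $y_l\in[0,\Delta]$ for all $l\ge2$. The output $\Phi_I(x):=y_{2m+3}$ is continuous in $x$. We need two cases.

- If $x\in I$, then $y_2=0$. Hence $y_l=\Delta$ for all $l\ge3$.
- If $\mathrm{dist}(x,I)\ge\tau$, then $y_2\ge0.08\tau$ and $\Delta-y_3\ge0.0064\tau$. For $l\ge3$ we have $\Delta-y_{l+1}\ge\min\{\Delta,1.08(\Delta-y_l)\}$. Since $1.08^m\ge313K$, we get $y_l=0$ for all $l\ge m+3$.

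**Step 4: Reading the digits.** For $i\in\{1,\dots,K\}$, let $a_i=2(i-1)\tau$ and $I_i=[a_i,a_i+\tau]$. A block occupies $2m+3+k$ levels. Its first $2m+3$ levels apply the $2K$ detectors $\Phi_{I_i}$ and $\Phi_{\{a_i\}}$ to the tape just below the block, whose value we denote by $x$. Its last $k$ levels hold two binary trees of deterministic moves.

- The *selection tree* has the outputs $\Phi_{I_i}$ as its leaves. Its root is the state $o$ of the top level of the block, and pays $-\Delta$. The root has value $\max_i\Phi_{I_i}(x)-\Delta$, which is $0$ if $x\in\bigcup_iI_i$.
- The other tree has the outputs $\Phi_{\{a_i\}}$ as its leaves. Its root is the new tape, and has value $F(x):=\max_i\Phi_{\{a_i\}}(x)$.

All other moves in the trees pay $0$. We stack blocks $1,\dots,J$ above level $n$. The initial state is the state $o$ at the top of block $J$. Each level has at most $2K+3\le d$ states, and state labels are reused across levels.

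By Step 3, $F(a_i)=\Delta$ and $F(a_i+\tau)=0$. So $F(I_i)=[0,\Delta]$ for every $i$. Given a word $w\in\{1,\dots,K\}^J$, we can therefore choose $x_J,x_{J-1},\dots,x_1$ in turn so that
$$x_j\in I_{w_j}\qquad\text{and}\qquad x_{j+1}=F(x_j).$$
Let $\eta_w$ be given by $(\ast)$ with $x=x_1$, and let $\mathcal E$ be the set of all $\eta_w$. Its diameter is at most $\xi$, which gives the stated bound after rescaling.

By induction on the blocks, the ideal values for $w$ are as follows. Every $o$ has value $0$, every $o^\pm$ has value $\pm5/2$, and block $j$ receives the tape value $x_j$.

Call *wire $(j,i)$* the top $m$ states of the detector $\Phi_{I_i}$ in block $j$. By Step 3, these states and the inputs of their coins all have ideal value $\Delta\mathbf 1[i=w_j]$. Call every other coin of the MDP *hidden*. The input of a hidden coin has ideal value in $[0,\Delta]$, where on levels $l\le n$ the ideal value means the true value $z_l(\eta_w)$.

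**Step 5: True values are close to ideal values.** At multiplier $\eta_w$, true and ideal values agree at level $n$. By (12), an error $e$ at one level becomes at most $2e+\xi$ at the next. Since $n\ge20L$ and $1.08^{20}\ge4$, all errors are at most
$$2^L\xi\le5\Delta\,2^{-L}\le\zeta\Delta/4 .$$
Consider a coin whose input has ideal value $y$. Its true log-odds of moving to the input differ from $\pm5/2-y$ by at most $2\cdot2^L\xi+3\xi\le\zeta\Delta$.

All log-odds thus lie in $[-3,3]$. Hence $\kappa\le1+e^3\le22$, and each coin moves to its input with probability at most $0.96$.

**Step 6: The learner rarely meets a hidden coin.** Say that an episode *escapes* if it passes through all $m$ coins of some wire, moving to the input each time. Whatever the policy, this has probability at most $J\cdot0.96^m\le\zeta$.

An episode that does not escape descends the selection tree of block $J$ and enters one wire. It leaves that wire for $o$ or $o^+$, follows the states $o$ down to the next selection tree, and so on. It enters exactly one wire in each block and meets no hidden coin.

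Let $N_{j,i}$ be the number of episodes that enter wire $(j,i)$. We have the following three facts.

- The sum $\sum_iN_{j,i}$ is at most $T$, and its expectation is at least $(1-\zeta)T\ge7T/8$.
- The expected number of hidden coins tossed over all episodes is at most $\zeta HT=T/K$.
- Each entry into a wire leads to at most $1/0.04=25$ tosses in that wire, in expectation.

These facts hold for any kernel on the same graph whose log-odds lie in $[-3,3]$.

**Step 7: Change of measure.** We follow the averaging argument of Auer et al. (2002). Fix an algorithm, a block $j$ and the letters $(w_{j'})_{j'\ne j}$. Let $\mathbb P_w$ be the law of the interaction under $\eta_w$.

Let $\mathbb Q$ be its law under the following auxiliary kernel. The coins of the wires $(j',w_{j'})$ with $j'\ne j$ have log-odds $5/2-\Delta$. Every other coin has log-odds $\pm5/2$, according to whether it uses $o^+$ or $o^-$. This kernel does not depend on $w_j$.

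By Step 5, the log-odds under $\mathbb Q$ and $\mathbb P_w$ differ by at most $2\Delta$ at hidden coins and in wire $(j,w_j)$. Elsewhere they differ by at most $\zeta\Delta$. Two Bernoulli laws with log-odds $u$ and $u'$ have divergence at most $(u-u')^2/8$. The chain rule and Step 6 give
$$\mathrm{KL}(\mathbb Q\|\mathbb P_w)\le\frac{\Delta^2}8\Big(100\,\mathbb E_{\mathbb Q}N_{j,w_j}+\frac{4T}K+\zeta^2HT\Big).$$
The average of the right-hand side over $w_j$ is at most $105\Delta^2T/(8K)\le1/8$. By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_{w_j}\mathbb E_wN_{j,w_j}\le\frac TK+\frac T4\le\frac{3T}8 .$$
On average over $w$, the learner therefore enters a wire $(j,i)$ with $i\ne w_j$ in at least $T/2$ episodes.

**Step 8: Conclusion.** The expected regret is the expected sum of the non-negative gaps $V_h^*-Q_h^*$ along the trajectories. On the deterministic path from the root of a selection tree to a wrong wire, the gaps add up to
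$$V^*(\text{root})+\Delta-V^*(\text{top of the wire})\ge\Delta-\zeta\Delta/2\ge\Delta/2 .$$
Different blocks occupy different stages. The expected regret, averaged over $w$, is thus at least
$$J\cdot\frac T2\cdot\frac\Delta2=\frac{J\sqrt{KT}}{48}.$$
Dividing by $2\eta_0$, and using $K\ge d/5$ and $J\gtrsim H/\log(dH)$, completes the proof. ∎

## C Proof of Theorem 5

Write $v^*=V_1^*(s_1)$. The KL balls stop growing at radius $\log(1/q)$, so we may assume $\varepsilon^*\le\log(1/q)$.

**Step 1: Proof of (3).** The map $\varepsilon\mapsto W_1^\varepsilon(s_1)$ is non-increasing. Let $\alpha\in(0,1)$. If $p$ lies in the ball of radius $\varepsilon$, then $\alpha p+(1-\alpha)p_0$ lies in the ball of radius $\alpha\varepsilon$. Backward induction gives $W_1^{\alpha\varepsilon}\le W_1^\varepsilon+(1-\alpha)H^2$. The map is therefore left-continuous, and $\varepsilon(y)$ is well defined.

If $y\le v^*$, then $\varepsilon(y)\ge\varepsilon^*$, so $p^*$ lies in the balls of radius $\varepsilon(y)$. Backward induction gives $V_1^{\pi[y]}(s_1)\ge W_1^{\varepsilon(y)}(s_1)\ge y$.

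**Step 2: Regret of a phase.** Within a phase, the returns are i.i.d. in $[0,H]$, with some mean $\mu$ and variance $s^2$. By Theorems 4 and 10 of Maurer and Pontil (2009), for each $n\ge2$, with probability at least $1-\delta/T^2$,
$$|\hat\mu_n-\mu|\le c_n\qquad\text{and}\qquad\hat s_n\le s+H\sqrt{2\lambda/(n-1)}.$$
We assume this for all phases and all $n\le T$, which has probability at least $1-\delta$.

The interval $[a,b]$ always contains $v^*$. For the first update this follows from (3), and for the second from $\mu\le v^*$. Each update multiplies the length by at most $3/4$, so there are $O(\lambda)$ phases. By (3), the episodes after the last phase cost at most $H$ in total.

If a phase has not ended after $n$ episodes, then $y-\mu\le2c_n$ and $b-a\le8c_n$. Hence
$$v^*-\mu\le(b-a)/2+y-\mu\le6c_n .$$
Apply this with $n=N-1$ to a phase of $N\ge3$ episodes. The phase costs $O(s\sqrt{N\lambda}+H\lambda)$, a bound that is trivial for $N\le2$. Let $s_t^2$ be the variance of the return of $\pi_t$. By Cauchy–Schwarz over the phases,
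$$\mathrm{Reg}_T\lesssim\lambda\Big(\sum_ts_t^2\Big)^{1/2}+H\lambda^2.\tag{14}$$
Since $s_t\le H$, this gives the bound with $H\sqrt T$.

**Step 3: Recovering $\sigma_T$.** The return of episode $t$ equals $v^*+\sum_hM_h-\sum_hg_h$. Here $g_h\ge0$ is the gap $V_h^*-Q_h^*$ at stage $h$, and
$$M_h=V^*_{h+1}(s_{t,h+1})-p_h^*V^*_{h+1}(s_{t,h},a_{t,h})$$
is a martingale difference. We have $\mathbb E_t[\sum_{k\ge h}g_k\mid s_{t,h}]\le H$, so $\mathbb E_t(\sum_hg_h)^2\le2H\,\mathbb E_t\sum_hg_h$. Therefore
$$\sum_ts_t^2\le2H^3T\sigma_T^2+4H\,\mathrm{Reg}_T .$$
Substitute this into (14) and solve for $\mathrm{Reg}_T$.

**Step 4: Lower bound.** At $s_1$, one action leads to a sure return of $R/4$. The other is a fair coin between sure returns of $0$ and $R$. Let $\gamma=1/(16\sqrt T)$, and consider the two radii
$$\varepsilon_\pm=\mathrm{KL}\big(\mathrm{Ber}(1/4\pm\gamma)\,\|\,\mathrm{Ber}(1/2)\big).$$
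Under $\varepsilon_\pm$, the coin yields $R$ with probability $1/4\pm\gamma$. The two instances have different optimal actions, and each mistake costs $R\gamma$. The two laws of the interaction have divergence at most $27\gamma^2T\le1/8$, hence total variation at most $1/4$. The two expected regrets thus sum to at least $\frac34R\gamma T$. In both instances $H^3\sigma_T^2\le R^2/4$. ∎

## D Auxiliary Results

**Lemma 6.** *Let $p$ and $p'$ have the same finite support. On this support, let $z=\log(p/p')$, $v=\mathrm{Var}_{p'}z$ and $D=D(p,p')$.*

*(i) For every $f$, $|(p-p')f|\le2D\sqrt{p'f^2}+D^2\|f\|_\infty$.*

*(ii) If $z\ge-x$ for some $x\ge0$, then $v\le p'z^2\le(2+x)^2D^2$.*

*(iii) Suppose that $p'\ge1/\kappa$. If $v\le1/(4\kappa)$, then $D^2\le v\le9D^2$. In all cases, $D^2\le8\kappa v$.*

*Proof.* (i) Write $p-p'=2\sqrt{p'}(\sqrt p-\sqrt{p'})+(\sqrt p-\sqrt{p'})^2$ and apply Cauchy–Schwarz.

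(ii) We have $D^2=p'(e^{z/2}-1)^2$. For $z\ge0$, $e^{z/2}-1\ge z/2$. For $z<0$, $1-e^{z/2}\ge|z|/(2+|z|)$.

(iii) If $v\le1/(4\kappa)$, then $|z-p'z|\le\sqrt{\kappa v}\le1/2$. Since $\min z\le0\le\max z$, we get $|z|\le1$, and (ii) gives $v\le9D^2$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
$$D^2\le\mathrm{KL}(p'\|p)=\log p'e^{z-p'z}\le v .$$
If $v>1/(4\kappa)$, then $D^2\le2\le8\kappa v$. ∎

The next lemma is the potential argument of Abbasi-Yadkori et al. (2011).

**Lemma 7.** *Let $0\preceq F_t\preceq I$ be matrices of size at most $d$. Let $\Lambda_t=\lambda_0I+\sum_{i<t}F_i$ and $w_t=\|\Lambda_t^{-1/2}F_t\Lambda_t^{-1/2}\|_{\rm op}$. Then $\sum_{t\le T}\min\{1,w_t\}\le2d\log(1+T/\lambda_0)$.*

*Proof.* We have $\min\{1,w_t\}\le2\log(1+w_t)\le2\log(\det\Lambda_{t+1}/\det\Lambda_t)$, and the sum telescopes. ∎

**Lemma 8.** *Let $Y_t\in[0,R]$ be determined by the first $t$ episodes. With probability at least $1-\delta$, for all $t$,*
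$$\sum_{i\le t}\mathbb E_iY_i\le2\sum_{i\le t}Y_i+2R\log(1/\delta).$$

*Proof.* Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le t}(\tfrac12\mathbb E_iY_i-Y_i)/R\big)$ is a supermartingale. Apply Ville's inequality. ∎
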